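\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xk}{\mathcal{X}_k}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Tsvd}{T_{\mathtt{SVD}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\algorithmicrequire}{\textbf{input}}

\title{Sparse PCA via Rounding and Ascending Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding $k$ principal components that are $s$-sparse and have disjoint supports. Asteris, Papailiopoulos, Kyrillidis and Dimakis proved that, for a $d\times d$ covariance matrix of rank $r$, a $1-\epsilon$ fraction of the optimal variance can be captured with one SVD and $O((4/\epsilon)^{rk}d(sk)^2)$ further operations. Their proof rests on two outside results: small nets of the sphere, and a Hungarian algorithm for unbalanced bipartite graphs. We give a shorter proof that uses neither. One matrix is rounded to integers, and the supports are chosen by a greedy loop that raises the price of each variable it picks. The Pythagorean theorem joins the two steps. The same argument gives a deterministic additive approximation scheme for inputs of any rank.
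\end{abstract}

\section{Introduction}

Sparse Principal Component Analysis (PCA) looks for directions of large variance that involve few variables. When several directions are wanted, it is natural to ask that no variable be used twice. Let $A$ be a real $d\times d$ positive semidefinite (PSD) matrix, and let $s,k$ be positive integers with $sk\le d$. The problem is
\begin{equation}\label{eq:problem}
\OPT\triangleq\max_{X\in\Xk}f(X),\qquad f(X)\triangleq\Tr(X^\top AX),
\end{equation}
where, writing $X^j$ for column $j$ of $X$,
\[
\Xk\triangleq\bigl\{X\in\R^{d\times k}:\ \|X^j\|_2=1,\ \|X^j\|_0\le s\ \ \forall j,\quad
\supp(X^j)\cap\supp(X^l)=\emptyset\ \ \forall j\ne l\bigr\}.
\]
We denote a maximizer by $X_\star$. Asteris, Papailiopoulos, Kyrillidis and Dimakis~\cite{APKD} require exactly $s$ nonzero entries per column. Our outputs meet that requirement and compete against all of $\Xk$, so the results hold under either convention. Running times count operations on real numbers, including square roots.

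The main theorem of~\cite{APKD} is an approximation scheme for~\eqref{eq:problem} whose cost, after an SVD, is linear in $d$. It guesses one direction per component from a net of the sphere. For each guess it builds a bipartite graph with $s$ copies of every component, shows that supports correspond to matchings, and calls an exact maximum weight matching algorithm~\cite{RT}.

We keep the plan of guessing directions and then assigning variables. However, an approximate guess does not call for an exact assignment. A crude assignment rule, with a proof of a few lines, is slower by a factor $1/\epsilon$. A crude integer grid of guesses saves that factor.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove the main theorem of~\cite{APKD} with a simpler deterministic algorithm. The ratio and the time bound are the same, including the constant $4$, for all $d,r,k,s$ and $\epsilon\in(0,1)$. The proof consists of one identity and two short lemmas, and it quotes no result on nets or matchings. The identity also gives the guarantee for the original algorithm (Remark~\ref{rem:original}).
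\item We recover the two consequences drawn in~\cite{APKD} for inputs of high rank. The additive polynomial-time approximation scheme (PTAS) no longer needs the Johnson--Lindenstrauss lemma, and it becomes deterministic.
\end{enumerate}

\section{Sparse PCA through Rounding}

Let $A$ have rank $r\ge1$; if $A=0$, every feasible point is optimal. A truncated SVD, computed in time $\Tsvd(r)$, gives $A=VV^\top$ with $V\in\R^{d\times r}$. Thus $f(X)=\|V^\top X\|_\F^2$.

To any $C\in\R^{r\times k}$ associate the $d\times k$ matrix $W$ with columns
\begin{equation}\label{eq:W}
W^j\triangleq VC^j/\|C^j\|_2\qquad(W^j\triangleq0\ \text{ if } C^j=0).
\end{equation}
Then $|\langle X^j,W^j\rangle|$ is the length of the projection of $V^\top X^j$ on the span $\R C^j$. By the Pythagorean theorem,
\begin{equation}\label{eq:pyth}
g(X)\triangleq\sum_{j=1}^k\langle X^j,W^j\rangle^2
=f(X)-\sum_{j=1}^k\dist\bigl(V^\top X^j,\R C^j\bigr)^2 .
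\end{equation}
So $g\le f$ everywhere, and $g$ is close to $f$ at $X_\star$ when $C$ is nearly parallel to $V^\top X_\star$. Such a $C$ is obtained by scaling $V^\top X_\star$ and rounding its entries. Since $X_\star$ is unknown, we try every matrix in
\begin{equation}\label{eq:grid}
\G\triangleq\bigl\{C\in\Z^{r\times k}:\ \|C\|_1=m\bigr\},\qquad
m\triangleq\Bigl\lceil\frac{rk}{2\epsilon}\Bigr\rceil,
\end{equation}
where $\|C\|_1$ is the sum of the absolute values of the entries. For each of them we approximately maximize $g$.

\begin{algorithm}[ht]
\caption{Sparse PCA by rounding}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE PSD matrix $A$ of rank $r$, integers $s,k$, accuracy $\epsilon\in(0,1)$
\STATE Factor $A=VV^\top$. Set $D\gets\max_iA_{ii}$ and $\delta\gets\epsilon D/(4sk)$.
\FOR{each $C\in\G$}
\STATE Form $W$ by~\eqref{eq:W}, and run Algorithm~\ref{alg:prices} on $(W,\delta)$ to get a candidate $\widehat X$.
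\ENDFOR
\RETURN a candidate $\overline X$ with the largest value of $f$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A$ be a real $d\times d$ PSD matrix of rank $r$, let $sk\le d$, and let $\epsilon\in(0,1)$. Algorithm~\ref{alg:main} returns $\overline X\in\Xk$, with exactly $s$ nonzero entries in each column, such that
\[
\Tr\bigl(\overline X^\top A\overline X\bigr)\ \ge\ (1-\epsilon)\cdot\Tr\bigl(X_\star^\top AX_\star\bigr).
\]
Its running time is $\Tsvd(r)+O\bigl((4/\epsilon)^{rk}\cdot d\cdot(sk)^2\bigr)$.
\end{theorem}

The implied constant is absolute, and the time includes generating $\G$. The proof is in Section~\ref{sec:proof-main}. We next describe the subroutine.

\subsection{Sparse Components via Ascending Prices}

By the Cauchy--Schwarz inequality, a component supported on a set $I_j$ contributes at most $\sum_{i\in I_j}W_{ij}^2$ to $g$. We therefore regard $W_{ij}^2$ as the worth of variable $i$ to component $j$. Greedy deflation would let a component take its best variables and withdraw them for good. Algorithm~\ref{alg:prices}, a bare form of the auction method~\cite{Ber,DGS}, leaves a chosen variable available at a slightly higher price.

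\begin{algorithm}[ht]
\caption{Candidate by ascending prices}\label{alg:prices}
\begin{algorithmic}[1]
\REQUIRE $W\in\R^{d\times k}$, increment $\delta>0$
\STATE Set $p_1,\dots,p_d\gets0$ and $I_1,\dots,I_k\gets\emptyset$.
\WHILE{there is a $j$ with $|I_j|<s$}
\STATE Choose $i\in\{1,\dots,d\}$ that maximizes $W_{ij}^2-p_i$.
\STATE Put $i$ in $I_j$, remove it from any other set, and set $p_i\gets p_i+\delta$.
\ENDWHILE
\STATE Set $\widehat X_{ij}\gets\sgn(W_{ij})\sqrt{W_{ij}^2+\delta}$ for $i\in I_j$, and $\widehat X_{ij}\gets0$ otherwise. Here $\sgn(0)=1$.
\RETURN $\widehat X$ with its columns scaled to unit length
\end{algorithmic}
\end{algorithm}

The chosen variable may already lie in $I_j$, in which case only its price changes. The $\delta$ under the square root makes all $s$ selected entries nonzero.

\begin{lemma}\label{lem:prices}
Suppose that $W_{ij}^2\le D$ for all $i,j$. Algorithm~\ref{alg:prices} stops after at most $sk(1+D/\delta)$ iterations, each of cost $O(d)$. Its output $\widehat X\in\Xk$ has exactly $s$ nonzero entries in each column, and
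\[
g(\widehat X)\ \ge\ g(X)-2sk\delta\qquad\text{for every }X\in\Xk.
\]
\end{lemma}

The proof is in Section~\ref{sec:proof-prices}.

\section{Sparse PCA on Inputs of High Rank}

When the rank of $A$ is large, Algorithm~\ref{alg:main} can be run on a low-rank sketch $\overline A$. For a symmetric matrix $E$, let $\lambda_{1,s}(E)$ be the maximum of $|x^\top Ex|$ over unit vectors $x$ with $\|x\|_0\le s$. It is at most $\|E\|_2$. The following is the guarantee of~\cite[Theorem~2]{APKD}.

\begin{theorem}\label{thm:sketch}
Let $A$ and $\overline A$ be $d\times d$ PSD matrices, with $\overline A$ of rank $r$. On input $\overline A$, and within the time bound of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} returns $\overline X\in\Xk$ such that
\[
\Tr\bigl(\overline X^\top A\overline X\bigr)\ \ge\ (1-\epsilon)\cdot\OPT-2k\cdot\lambda_{1,s}(A-\overline A).
\]
\end{theorem}

For an additive guarantee no sketch is needed. It suffices to change the list of guesses. Let $v_1,\dots,v_d$ be the rows of $V$, and let $q\triangleq\lceil2k/\epsilon\rceil$. Let $\G'$ consist of the $r\times k$ matrices in which every column is a sum of $q$ terms from $\{\pm v_1,\dots,\pm v_d\}$, with repetition allowed.

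\begin{theorem}\label{thm:ptas}
Let $A$ be a $d\times d$ PSD matrix of any rank $r$, with entries in $[-1,1]$. With $\G'$ in place of $\G$, Algorithm~\ref{alg:main} returns $\overline X\in\Xk$ such that
\[
\Tr\bigl(\overline X^\top A\overline X\bigr)\ \ge\ \OPT-\epsilon\cdot s,
\]
in time $\Tsvd(r)+(2d)^{O(k^2/\epsilon)}$.
\end{theorem}

For constant $k$, the same guarantee is obtained in~\cite[Theorem~3]{APKD} with high probability, using a Gaussian sketch. The exponent there is $O(\epsilon^{-2}\log(1/\epsilon))$. Both theorems are proved in Section~\ref{sec:proof-high}.

\section{Related Work}

The closest work is~\cite{APKD}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of. The auxiliary matrix $C$, the surrogate $g$ and the weights $W_{ij}^2$ are taken from it. For a single component, the auxiliary vector appears earlier, for instance in~\cite{APK}. Chan, Papailiopoulos and Rubinstein~\cite{CPR} summarize the single-component additive PTAS of~\cite{APKD}, following the same route through a sketch and a net.

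Del Pia~\cite{DP} solves~\eqref{eq:problem} exactly, using hyperplane arrangements and maximum-profit circulations. The exponent of $d$ in his running time grows with $r$ and $k$, so that result does not imply Theorem~\ref{thm:main}. Del Pia and Zhou~\cite{DZ} give an approximation scheme for orthogonal components whose supports may overlap. They discretize the whole $r\times k$ auxiliary matrix at once, as we do, using a net with $(rk/\epsilon)^{O(rk)}$ points.

The tools that replace the net and the matching algorithm are classical. The auction method and its analysis by approximate complementary slackness are due to Bertsekas~\cite{Ber}. Fixed price increments are used by Demange, Gale and Sotomayor~\cite{DGS}, and bidders who want several objects are treated by Bertsekas and Casta\~n\'on~\cite{BC}. The proof of Lemma~\ref{lem:prices} adapts this standard analysis. The set $\G$ is the codebook of Fischer's pyramid vector quantizer~\cite{Fis}. We round onto it by the Webster (Sainte-Lagu\"e) apportionment rule~\cite{BY}, and count it by the usual generating function bound. The sampling step in Theorem~\ref{thm:ptas} is Maurey's~\cite{Pis}, and Barman~\cite{Bar} used it to build additive approximation schemes for other problems. Our contribution is to show that these elementary devices together give the full bound of~\cite{APKD}.

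\section{Conclusions}

The approximation scheme for sparse PCA with disjoint supports needs neither a covering theorem for the sphere nor an exact matching algorithm. Identity~\eqref{eq:pyth} expresses the cost of a wrong guess as a squared distance. Rounding keeps that cost below half of the error budget, and ascending prices find the supports within the other half.

\section*{Supplemental Material}

\section{Proofs}

\subsection{Guarantees of Algorithm~\ref{alg:prices} -- Proof of Lemma~\ref{lem:prices}}\label{sec:proof-prices}

\begin{proof}
At all times the sets $I_j$ are disjoint and of size at most $s$, and their union is the set of variables of positive price. At the start of an iteration this union has fewer than $sk\le d$ elements, so some price is zero. The chosen $i$ therefore satisfies $W_{ij}^2-p_i\ge0$, and no price ever exceeds $D+\delta$. The sum of the prices is thus at most $sk(D+\delta)$, and each iteration adds $\delta$ to it. This bounds the number of iterations. Each one scans a single column of $W$, and at the end all sets have size $s$.

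From now on let $p$ be the final prices, and put $\pi_j\triangleq\max_i(W_{ij}^2-p_i)$. Then
\begin{equation}\label{eq:slack}
W_{ij}^2\le p_i+\pi_j\quad\text{for all }i,
\qquad\qquad
p_i+\pi_j\le W_{ij}^2+\delta\quad\text{for }i\in I_j.
\end{equation}
For the second inequality, consider the last time $i$ was chosen. It was a best choice for $j$ at price $p_i-\delta$, and no price has fallen since.

Given $X\in\Xk$, extend the supports of its columns to disjoint sets $J_1,\dots,J_k$ of size $s$. Put $a_j\triangleq\sum_{i\in I_j}W_{ij}^2$. By Cauchy--Schwarz and~\eqref{eq:slack}, and because prices are nonnegative and vanish outside $\bigcup_jI_j$,
\[
g(X)\ \le\ \sum_j\sum_{i\in J_j}W_{ij}^2\ \le\ \sum_{i=1}^dp_i+s\sum_j\pi_j\ \le\ \sum_ja_j+sk\delta .
\]
Finally, $\langle\widehat X^j,W^j\rangle\ge a_j/\sqrt{a_j+s\delta}$ by construction, and $a_j^2/(a_j+s\delta)\ge a_j-s\delta$. Hence $g(\widehat X)\ge\sum_ja_j-sk\delta\ge g(X)-2sk\delta$.
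\end{proof}

\subsection{Guarantees of Algorithm~\ref{alg:main} -- Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We first check that the grid~\eqref{eq:grid} is fine enough and small enough. Write $n\triangleq rk$, and view $r\times k$ matrices as vectors in $\R^n$.

\begin{lemma}\label{lem:grid}
For every nonzero $Y\in\R^{r\times k}$ there are $C\in\G$ and $t\in\R$ with $\|Y-tC\|_\F^2\le\frac\epsilon2\|Y\|_\F^2$. Moreover, $|\G|\le12\,\epsilon\,(e/3)^n(4/\epsilon)^n$.
\end{lemma}

\begin{proof}
Let $\mu$ increase from $0$, and let $C$ be $\mu Y$ rounded entrywise to a nearest integer. When several entries are due to change at the same $\mu$, change them one at a time. Each change raises $\|C\|_1$ by one, so we may stop when $\|C\|_1=m$. Since $C$ is integral, $\|C\|_\F^2\ge m$. The angle $\theta$ between $C$ and $Y$ therefore satisfies
\[
\sin^2\theta\ \le\ \frac{\|C-\mu Y\|_\F^2}{\|C\|_\F^2}\ \le\ \frac{n/4}{m}\ \le\ \frac\epsilon2 .
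\]
Take $tC$ to be the projection of $Y$ on $\R C$.

For the count, the first $n-1$ entries of $C\in\G$ determine the last one up to sign. Also $\sum_{b\in\Z}e^{-2\epsilon|b|}=\coth\epsilon\le4/(3\epsilon)$, because $\tanh$ is concave on $[0,1]$ and $\tanh1>3/4$. Using $2\epsilon m\le n+2$,
\[
|\G|\ \le\ 2\sum_{z\in\Z^{n-1}}e^{2\epsilon(m-\|z\|_1)}
\ \le\ 2e^{n+2}\Bigl(\frac4{3\epsilon}\Bigr)^{n-1}
\ \le\ 12\,\epsilon\Bigl(\frac e3\Bigr)^n\Bigl(\frac4\epsilon\Bigr)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Row $i$ of $V$ has squared norm $A_{ii}$, so $W_{ij}^2\le D$ and Lemma~\ref{lem:prices} applies with $2sk\delta=\epsilon D/2$. Also $0<D\le\OPT$, since any $k$ distinct coordinate vectors form a member of $\Xk$.

Let $Y\triangleq V^\top X_\star$, so that $\|Y\|_\F^2=\OPT$. By~\eqref{eq:pyth} and Lemma~\ref{lem:prices}, the candidate computed from any $C$ satisfies
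\begin{equation}\label{eq:chain}
f(\widehat X)\ \ge\ g(\widehat X)\ \ge\ g(X_\star)-\frac{\epsilon D}2
\ =\ \OPT-\sum_j\dist(Y^j,\R C^j)^2-\frac{\epsilon D}2 .
\end{equation}
For the $C$ of Lemma~\ref{lem:grid}, the sum is at most $\|Y-tC\|_\F^2\le\frac\epsilon2\OPT$. Hence $f(\overline X)\ge(1-\epsilon)\OPT$.

To list $\G$, choose the entries one by one within the remaining $\ell_1$ budget, and give the last entry all that remains. This takes $O(n)$ operations per matrix. Forming $W$ and evaluating $\|V^\top\widehat X\|_\F^2$ take $O(dn)$, and Algorithm~\ref{alg:prices} takes $O(d(sk)^2/\epsilon)$. The total after the SVD is
\[
O\bigl(|\G|\cdot n\,d(sk)^2/\epsilon\bigr)=O\bigl(n(e/3)^n\cdot(4/\epsilon)^n\,d(sk)^2\bigr),
\]
and $n(e/3)^n$ is bounded because $e<3$.
\end{proof}

\begin{remark}[The original algorithm]\label{rem:original}
Algorithm~1 of~\cite{APKD} takes an exact maximizer of $g$ for every $C$ whose columns lie in an $\epsilon/2$-net of the unit sphere. For that algorithm, \eqref{eq:chain} holds without the term $\epsilon D/2$. Choose $C^j$ within $\epsilon/2$ of $Y^j/\|Y^j\|_2$, or arbitrarily if $Y^j=0$. Then $\dist(Y^j,\R C^j)\le\frac\epsilon2\|Y^j\|_2$, so its output has value at least $(1-\epsilon^2/4)\OPT\ge(1-\epsilon)\OPT$.
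\end{remark}

\begin{remark}[Small $\epsilon$]
One may instead take $m=\lceil n/\sqrt{2\epsilon}\,\rceil$. The angle bound in Lemma~\ref{lem:grid} then follows from $\|C\|_\F^2\ge m^2/n$, and the count holds with $\sqrt{\epsilon/2}$ in place of $\epsilon$. The time after the SVD becomes $O\bigl((32/\epsilon)^{(rk+1)/2}d(sk)^2\bigr)$.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:sketch} and~\ref{thm:ptas}}\label{sec:proof-high}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $\bar f(X)\triangleq\Tr(X^\top\overline AX)$ and $R\triangleq k\,\lambda_{1,s}(A-\overline A)$. Then $|f-\bar f|\le R$ on $\Xk$. By Theorem~\ref{thm:main} applied to $\overline A$,
\[
f(\overline X)\ \ge\ \bar f(\overline X)-R\ \ge\ (1-\epsilon)\bar f(X_\star)-R\ \ge\ (1-\epsilon)\OPT-2R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Fix $j$ and let $x=X_\star^j$. Let the random vector $z$ equal $\|x\|_1\sgn(x_i)\,v_i$ with probability $|x_i|/\|x\|_1$. Its mean is $V^\top x=Y^j$, and $\|z\|_2^2\le\|x\|_1^2\le s$ because $\|v_i\|_2^2=A_{ii}\le1$. The average of $q$ independent copies of $z$ is at expected squared distance at most $s/q$ from $Y^j$, so some outcome is at least that close.

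Choosing such an outcome for every $j$ gives $C\in\G'$ with $\sum_j\dist(Y^j,\R C^j)^2\le ks/q\le\epsilon s/2$. Since $D\le1\le s$, inequality~\eqref{eq:chain} yields $f(\overline X)\ge\OPT-\epsilon s$. There are at most $(2d)^{kq}$ guesses, and each is handled in time polynomial in $d$ and $1/\epsilon$.
\end{proof}

\end{document}
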